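# Exactness of Stepwise Alignment in Restricted Language Model Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stepwise alignment trains a language model for reward and then uses the resulting checkpoint as the reference policy for safety training. Over the set of all policies, this solves the safety-constrained problem exactly. This paper asks when it does so within the policy class of an actual model.

For every autoregressive model with a freely trainable softmax output layer and every reward, we prove that a checkpoint is exact for all safety constraints if and only if the error of its implicit reward has the same mean under all policies in the class. For generic features, the checkpoint must therefore be the unrestricted Gibbs policy. Among analytic policy classes of dimension at least two, stepwise alignment is exact on mixture families and on Kullback–Leibler (KL) spheres, and it fails for almost every reward on all other classes. Finally, a reward-optimal checkpoint tolerates misspecification only up to the sharp order $\beta e^{-1/(2\beta)}$, where $\beta$ is the KL coefficient. Beyond this order it can lose almost the entire reward range, whereas a checkpoint trained on well-covering preference data satisfies a bound independent of $\beta$.

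## 1 Introduction

Safety requirements for large language models are often expressed as constraints on reward maximization [2]. Training for reward and safety simultaneously requires access to both signals. It is more convenient to train for one, release a checkpoint, and train for the other later.

Wachi et al. [1] justify this procedure with their algorithm SACPO. They show that the constrained optimum is an exponential tilt of the reward-aligned policy, so the second stage does not need the reward. Their argument optimizes over all policies. A language model represents only a small set of them, and Wachi et al. suggest limited representation ability as one possible cause of a gap between their theory and experiments.

This leads to the following question. *For which models and rewards can the best safe policy in the model be obtained from a reward-aligned checkpoint?* It suffices that the model represents the reward exactly. It is not clear that this is necessary, because the joint optimum faces the same restriction and the second stage can retune its multiplier. Indeed, we find curved policy classes on which retuning repairs the error completely.

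**Our contributions.** Theorem 1 is a converse to the theorem of [1]. It holds for each individual reward, places no condition on the network below its output layer, and bounds the regret of stepwise alignment from both sides. Theorem 2 classifies the analytic policy classes on which stepwise alignment is exact. Theorem 3 finds the misspecification level at which the reward-optimal checkpoint breaks down. It also shows that a checkpoint with a lower first-stage objective can be a far better reference for the second stage.

## 2 Preliminaries

The prompt space $\mathcal X$ and output space $\mathcal Y$ are finite, and the prompt distribution $\rho$ has full support. Let $\mathcal P$ be the set of policies whose probabilities are all positive. We write

$$\langle f,\pi\rangle=\sum_{x,y}\rho(x)\pi(y\mid x)f(x,y),\qquad \mathrm{KL}(\pi\|p)=\langle\log(\pi/p),\pi\rangle .$$

### 2.1 Stepwise Alignment

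Fix $\pi_{\rm ref}\in\mathcal P$ and $\beta>0$. For a reward $r$ and a safety function $g$, define

$$R(\pi)=\langle r,\pi\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad G(\pi)=\langle g,\pi\rangle .$$

The maximizer of $R$ over $\mathcal P$ is the Gibbs policy $\pi_r^\star\propto\pi_{\rm ref}e^{r/\beta}$. Direct preference optimization (DPO, [3]) fits the *implicit reward* $\beta\log(\pi/\pi_{\rm ref})$ to preference data. Theorem 1 of [1] states that, under the Slater condition, the maximizer of $R$ subject to $G\ge b$ is proportional to $\pi_r^\star e^{\lambda^\star g/\beta}$, where $\lambda^\star$ is the optimal multiplier.

### 2.2 Alignment and Projection in Restricted Classes

**Constrained alignment.** Huang et al. [4] compute the multiplier in distribution space. Zhang et al. [5] bound the optimality gap of dual methods in parameter space, assuming that the model approximates every policy. These methods retain the reward during safety training, so their analyses do not address what a checkpoint loses.

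**Misspecification.** Gopalan et al. [6] and Shi et al. [7] compare DPO with reward maximization in a single misspecified stage. The former also describe, locally, the rewards that produce the same optimal policy. Corollary 2 below shows that later constraints distinguish these rewards. For reward identifiability with unrestricted policies, see [11]. The mechanism behind Theorem 3 is related to the amplification of misspecification under covariate shift [12].

**Sequential projection.** Csiszár [8] proved that KL projections onto nested mixture families compose, which gives the flat case of Theorem 2. He later characterized projection rules with this property [9]. We instead fix the divergence and characterize the class. The closest recent converse is due to Lee and Toner [10], who show that order invariance of online natural-gradient likelihood updates forces an exponential family. Our problem has a different answer, since generic exponential families fail and KL spheres succeed.

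## 3 Problem Formulation

Given a class $\Pi\subseteq\mathcal P$, the target problem is

$$\max_{\pi\in\Pi}\ R(\pi)\quad\text{subject to}\quad G(\pi)\ge b. \tag{1}$$

The first stage produces a *checkpoint* $p\in\mathcal P$ by any algorithm. The second stage returns an element of

$$S(p;g,b)=\operatorname*{arg\,min}\{\mathrm{KL}(\pi\|p):\pi\in\Pi,\ G(\pi)\ge b\}.$$

This models safety realignment with ideal optimization and tuning. In particular, for $\lambda\ge0$, any maximizer $\pi$ of $\lambda G-\beta\,\mathrm{KL}(\cdot\|p)$ over $\Pi$ belongs to $S(p;g,G(\pi))$.

**Definition 1 (Exact checkpoint).** The regret of $p$ is

$$\mathrm{Reg}(p)=\sup\{R(\pi')-R(\pi):\ \pi\in S(p;g,b),\ \pi'\in\Pi,\ G(\pi')\ge b\},$$

where the supremum also runs over $g$ and $b$. We call $p$ *exact* if $\mathrm{Reg}(p)=0$.

Define the *residual* of $p$ and its *width* by

$$k=r-\beta\log\frac{p}{\pi_{\rm ref}},\qquad \Delta=\sup_{\pi,\pi'\in\Pi}\langle k,\pi'-\pi\rangle .$$

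Substitution gives

$$R(\pi)=\langle k,\pi\rangle-\beta\,\mathrm{KL}(\pi\|p),\qquad\text{and hence}\qquad \mathrm{Reg}(p)\le\Delta. \tag{2}$$

**Representable constraints.** For $\pi\in\Pi$, let $g_\pi=\log(\pi/p)$ and $b_\pi=\langle g_\pi,\pi\rangle$. The identity

$$\mathrm{KL}(\pi'\|p)=\mathrm{KL}(\pi'\|\pi)+\langle g_\pi,\pi'\rangle \tag{3}$$

shows that $S(p;g_\pi,b_\pi)=\{\pi\}$. For these constraints, the closed-form tilt $pe^{g_\pi}$ lies in $\Pi$. Our negative results use only constraints whose tilt lies in $\Pi$. They therefore apply to any second stage that recovers a representable tilt, including population DPO with Bradley–Terry labels on all pairs.

We call $\pi$ *dominated* if some policy in $\Pi$ has strictly larger values of both $R$ and $\langle g_\pi,\cdot\rangle$. If any $\pi\in\Pi$ is dominated, then $p$ is not exact.

## 4 Stepwise Alignment with a Softmax Output Layer

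Outputs are token strings forming the leaves of a finite tree. The context of the $i$-th token is $\xi_i=(x,y_{<i})$.

**Assumption 1 (Softmax output layer).** The class $\Pi$ consists of the policies

$$\pi_{\psi,W}(y\mid x)=\prod_i\frac{\mu(y_i\mid\xi_i)\exp(W\cdot\phi_\psi(\xi_i,y_i))}{\sum_v\mu(v\mid\xi_i)\exp(W\cdot\phi_\psi(\xi_i,v))},$$

where $W$ ranges over $\mathbb R^m$, $\psi$ ranges over an arbitrary set, and $\mu>0$ is fixed. For no $\psi$ is the maximal Jacobian rank of $W\mapsto\pi_{\psi,W}$ equal to one.

**Examples.** A *standard head* has logits $W_v\cdot h_\psi(\xi)$, where $h_\psi$ is the last hidden state and the output matrix is not tied to other weights. With at least three tokens, the rank condition is automatic. If some hidden state is nonzero, the logits at that context are arbitrary and the rank is at least two. Otherwise the rank is zero. The network computing $h_\psi$ need not even be continuous in $\psi$.

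A *log-linear class* $\pi_W\propto\pi_{\rm ref}e^{W\cdot\phi}$ of dimension at least two is the case with one $\psi$ in which each output is a single token.

### 4.1 Exactness Requires a Correct Implicit Reward

**Theorem 1 (Converse to stepwise alignment).** *Under Assumption 1, for every $p\in\mathcal P$ there is a constant $c=c(\Pi,p)>0$ such that the following hold for all $r$ and $\beta$.*

*(i) The regret satisfies*

$$c\,\frac{\Delta^2}{\Delta+\beta}\ \le\ \mathrm{Reg}(p)\ \le\ \Delta .$$

*In particular, $p$ is exact if and only if $\Delta=0$.*

*(ii) If $\Delta>0$, there is a $\psi$ such that $\pi_{\psi,W}$ is dominated for Lebesgue-almost every $W$.*

**Remark 1 (Form of the lower bound).** The quadratic dependence on small $\Delta$ cannot be improved, and $c$ cannot be an absolute constant. Appendix A.3 proves both claims.

**Remark 2 (Order of alignment).** The condition $\Delta=0$ involves only the metric aligned first. The second metric need not be representable. The two stages therefore play different roles in a restricted class.

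The proof is in Appendix A. Exactness forces the gradients of $\langle k,\pi\rangle$ and $\mathrm{KL}(\pi\|p)$ to be parallel everywhere. The first gradient is a ratio of exponential sums in $W$, while the second also contains logarithms of such sums. We show that these logarithms cannot cancel. The single parallelism condition then splits into enough separate conditions to force the first gradient to vanish.

### 4.2 Consequences

Call $\Pi$ *spanning* if its affine hull contains $\mathcal P$. This property requires very few parameters.

**Lemma 1 (Spanning classes).** *A log-linear class is spanning if the vectors $\phi(x,y)-\phi(x,y')$, over all $x$ and $y\ne y'$, are pairwise distinct. A standard head of any width is spanning whenever, for some $\psi$, the hidden states $(h_\psi(\xi))_\xi$ avoid a fixed finite union of hyperplanes.*

**Corollary 1 (Realizability is necessary).** *Under Assumption 1, a checkpoint $p\in\Pi$ is exact if and only if it maximizes $R$ over $\mathcal P\cap\operatorname{aff}\Pi$. If $\Pi$ is spanning, this means $p=\pi_r^\star$.*

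Thus a checkpoint is inexact as soon as some ensemble of models from the class achieves a higher objective.

The failure is also typical among the linear safety functions analyzed in [1]. In a log-linear class, realigning $p=\pi_W$ with $g=w\cdot\phi$ gives $\pi_{W+\lambda w/\beta}$. If $\Delta>0$, Theorem 1(ii) shows that for each $\lambda>0$ and almost every $w$, another policy in the class has both higher $R$ and higher $G$.

Changing what the first stage passes on does not help unless it encodes the reward.

**Corollary 2 (No smaller summary).** *Let Assumption 1 hold, and let the first stage send an arbitrary message $M(r)$. Suppose that a rule which sees only $M(r)$, $g$ and $b$ finds feasible, arbitrarily accurate solutions of every feasible instance of (1). Then $M(r)=M(r')$ implies that $\langle r-r',\cdot\rangle$ is constant on $\Pi$. If $\Pi$ is spanning, the message determines $r$ up to a function of the prompt.*

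These three statements are proved in Appendix B.

## 5 General Policy Classes

We next ask whether a different architecture could avoid Theorem 1.

**Assumption 2 (Analytic class).** The class $\Pi$ is the image of a real-analytic map $\theta\mapsto\pi_\theta\in\mathcal P$ on a connected open subset $\Theta$ of a Euclidean space. Its maximal Jacobian rank is $d\ge2$.

A *mixture family* is the intersection of $\mathcal P$ with an affine subspace. We call $\Pi$ *flat* if it lies in a mixture family of dimension $d$. We call it *round* if it lies in a KL sphere

$$\{\pi\in\mathcal M:\mathrm{KL}(\pi\|\pi_0)=c_0\},$$

where $\mathcal M$ is a mixture family of dimension $d+1$ and $\pi_0\in\mathcal P$. Fixing the entropy, or fixing the divergence from $\pi_{\rm ref}$, produces such spheres.

**Theorem 2 (Classification).** *Let Assumption 2 hold.*

*(i) If $\Pi$ is flat or round, then for every reward, each maximizer $p=\pi_\theta$ of $R$ over $\Pi$ at which the Jacobian has rank $d$ is exact.*

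*(ii) If $\Pi$ is neither flat nor round, then for Lebesgue-almost every reward, no checkpoint in $\Pi$ is exact.*

The proof is in Appendix C. The result resembles the classical fact that planes and spheres are the only totally umbilical submanifolds of Euclidean space, although the proof does not use it. On a round class, $\Delta$ can be arbitrarily large. The residual merely rescales the KL penalty, and retuning $\lambda$ absorbs the change.

**Remark 3 (A test for case (ii)).** Suppose that, for one prompt, each of $d+3$ different outputs can be given probability above $1/2$. The corresponding policies are linearly independent by diagonal dominance. Hence $\dim\operatorname{aff}\Pi\ge d+2$, and case (ii) applies. This test also covers analytic networks with tied weights or low-rank adapters.

## 6 Practical Choice of the Checkpoint

We finally consider rewards that are nearly representable. In this section there is one prompt, $\pi_{\rm ref}$ is uniform on $N$ outputs, and $r$ takes values in $[0,1]$. We call $r$ *$\varepsilon$-realizable* if some $p^\circ\in\Pi$ has a residual $k^\circ$ with $\max k^\circ-\min k^\circ\le\varepsilon$.

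We compare two checkpoints. A *reward-optimal checkpoint* maximizes $R$ over $\Pi$. A *DPO checkpoint* minimizes the population DPO loss over $\Pi$, with pairs drawn uniformly from $\mathcal Y^2$ and Bradley–Terry labels generated by $r$. Put

$$\varepsilon_\beta=\beta e^{-1/(2\beta)} .$$

**Theorem 3 (Sharp misspecification threshold).**

*(i) For any $\Pi$ and any $\varepsilon$-realizable $r$ with $\varepsilon\le\varepsilon_\beta/\sqrt N$, every reward-optimal checkpoint satisfies*

$$\mathrm{Reg}(p)\le2\sqrt N\,e^{1/(2\beta)}\varepsilon\le2\beta .$$

*(ii) For every $\beta\le1/10$, there are a two-dimensional log-linear class with $N=4$ and an $8\varepsilon_\beta$-realizable reward such that reward-optimal checkpoints exist and all satisfy*

$$\mathrm{Reg}(p)\ge1-2\beta .$$

*This loss occurs for one linear safety constraint, at every multiplier that meets the constraint.*

*(iii) For any $\Pi$, any $\beta$, and any $\varepsilon$-realizable $r$ with $N\varepsilon\le1/2$, every DPO checkpoint satisfies*

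$$\mathrm{Reg}(p)\le2N\varepsilon .$$

The proof is in Appendix D. For $N=4$, increasing $\varepsilon$ by a factor of 16 takes the worst-case regret from at most $2\beta$ to at least $1-2\beta$.

In (ii), the checkpoint is within KL divergence $8e^{-1/\beta}$ of the Gibbs policy, so the first stage appears almost perfect. It obtains a tiny gain on frequent outputs by suppressing a rare output that the safety stage later needs. The weight averaging of P-SACPO [1] cannot repair this, because in that instance it only changes the multiplier. On the same instance, the DPO checkpoint has regret at most $64\varepsilon_\beta$.

## 7 Conclusion

For softmax language models, a correct implicit reward is both sufficient and necessary for exact stepwise alignment. Among analytic classes of dimension at least two, only flat and round classes avoid failure for almost every reward. When a checkpoint will be realigned later, accuracy on rare outputs can matter much more than the first-stage objective.

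**Limitations.** We assume exact optimization and population data, and we report no experiments. The constant in Theorem 1 is not explicit and may be small. The regret is a worst case over constraints, so the results do not conflict with the empirical success of SACPO. Theorem 3(iii) relies on data that cover all outputs.

**Broader impacts.** Evaluating a checkpoint only on its own samples can miss errors that make later safety training costly. The results give a reason to retain reward information for that stage.

## References

[1] A. Wachi, T. Q. Tran, R. Sato, T. Tanabe, Y. Akimoto. Stepwise alignment for constrained language model policy optimization. NeurIPS, 2024.

[2] J. Dai et al. Safe RLHF: Safe reinforcement learning from human feedback. ICLR, 2024.

[3] R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. NeurIPS, 2023.

[4] X. Huang et al. One-shot safety alignment for large language models via optimal dualization. NeurIPS, 2024.

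[5] B. Zhang, S. Li, I. Hounie, O. Bastani, D. Ding, A. Ribeiro. Alignment of large language models with constrained learning. NeurIPS, 2025.

[6] A. Gopalan, S. Ray Chowdhury, D. Banerjee. Why DPO is a misspecified estimator and how to fix it. arXiv:2510.20413, 2025.

[7] R. Shi et al. Understanding the performance gap in preference learning: A dichotomy of RLHF and DPO. arXiv:2505.19770, 2025.

[8] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. Ann. Probab. 3, 1975.

[9] I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. Ann. Statist. 19, 1991.

[10] T. Lee, W. Toner. Order-invariant online learning forces an exponential family. arXiv:2612.28764, 2026.

[11] H. Cao, S. N. Cohen, L. Szpruch. Identifiability in inverse reinforcement learning. NeurIPS, 2021.

[12] P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.

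[13] A. Ostrowski. Sur les relations algébriques entre les intégrales indéfinies. Acta Math. 78, 1946.

[14] J. F. Ritt. On the zeros of exponential polynomials. Trans. Amer. Math. Soc. 31, 1929.

# Appendix

## A Proof of Theorem 1

### A.1 Preliminary Lemmas

**Lemma 2.** *Let $\theta\mapsto\pi_\theta\in\Pi$ be smooth on an open set. Put $\ell(\theta)=\langle k,\pi_\theta\rangle$ and $K(\theta)=\mathrm{KL}(\pi_\theta\|p)$. If $\nabla\ell$ and $\nabla K$ are linearly independent at $\theta$, then $\pi_\theta$ is dominated.*

*Proof.* Fix $g=g_{\pi_\theta}$. At $\theta$, (3) gives $\nabla G=\nabla K$ and (2) gives $\nabla R=\nabla\ell-\beta\nabla K$. These two vectors are independent, so some direction strictly increases both $R$ and $G$. ∎

An *exponential sum* is a finite sum $\sum_j c_je^{a_j\cdot W}$ with $c_j\in\mathbb R$ and $a_j\in\mathbb R^m$. It is *positive* if it is nonempty and all $c_j>0$. Let $\mathbb F$ be the field of quotients of exponential sums, viewed inside the fraction field of the real-analytic functions on $\mathbb R^m$. Let $\mathcal L$ be the real span of the logarithms of positive exponential sums. Partial derivatives map both $\mathbb F$ and $\mathcal L$ into $\mathbb F$.

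The first step of the next proof is in the spirit of Ritt's theorem on entire quotients of exponential sums [14]. The second is the standard argument behind Ostrowski's theorem [13].

**Lemma 3.** *If $L_1,\dots,L_n\in\mathcal L$ and $1,L_1,\dots,L_n$ are linearly independent over $\mathbb R$, then they are linearly independent over $\mathbb F$.*

*Proof.* **Step 1: every $L\in\mathcal L\cap\mathbb F$ is constant.** Write $L=A/B$, and restrict to any line through a fixed point where $B\ne0$. On this line, $L(t)=\sum_jc_j\log P_j(t)$ with positive exponential sums $P_j$. The identity

$$Q:=\sum_jc_jP_j'/P_j=(A/B)'$$

extends to meromorphic functions on $\mathbb C$. The left side has only simple poles, while the derivative of a meromorphic function has no simple poles. Hence $Q$ is entire.

For large $T$, the function $Q$ is bounded on $|\operatorname{Re}t|\ge T$, because the term with the largest or smallest exponent dominates each $P_j$ there. By Dirichlet's simultaneous approximation theorem, there are real $s_n\to\infty$ with $e^{ias_n}\to1$ for each of the finitely many exponents $a$. The $P_j$ are positive on $[-T,T]$, so $Q(t\pm is_n)\to Q(t)$ uniformly on that interval.

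Thus $Q$ is uniformly bounded on the boundaries of the rectangles $[-T,T]\times[-s_n,s_n]$. By the maximum principle and Liouville's theorem, $Q$ is a constant $\alpha$. Then $(\alpha t+\gamma)B=A$ for some $\gamma$. Linear independence of the functions $t^je^{at}$ forces $\alpha=0$. So $L$ is constant on every line through the chosen point.

**Step 2: independence.** Suppose that $a_0+\sum_{j\in J}a_jL_j=0$ with coefficients in $\mathbb F$, where $a_j\ne0$ for $j\in J$ and $J\neq\emptyset$ is as small as possible. Normalize so that $a_{j_0}=1$ for some $j_0\in J$. Any partial derivative $\partial$ gives

$$\Big(\partial a_0+\sum_{j\in J}a_j\,\partial L_j\Big)+\sum_{j\in J\setminus\{j_0\}}(\partial a_j)L_j=0 .$$

The bracket lies in $\mathbb F$. By minimality, $\partial a_j=0$ for all $j\in J$, so these coefficients are real constants. Now $\sum_{j\in J}a_jL_j=-a_0$ lies in $\mathcal L\cap\mathbb F$ and is constant by Step 1. This contradicts independence over $\mathbb R$. ∎

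**Lemma 4.** *Let Assumption 1 hold, and fix $p\in\mathcal P$ and a function $f$. If $\nabla_W\langle f,\pi_{\psi,W}\rangle$ and $\nabla_W\mathrm{KL}(\pi_{\psi,W}\|p)$ are linearly dependent for all $(\psi,W)$, then $\langle f,\cdot\rangle$ is constant on $\Pi$.*

*Proof.* Fix $\psi$ and omit it from the notation. Put $\ell(W)=\langle f,\pi_W\rangle$ and $K(W)=\mathrm{KL}(\pi_W\|p)$. Each $\pi_W(y\mid x)$ is a quotient of positive exponential sums, so it lies in $\mathbb F$ and its logarithm lies in $\mathcal L$.

Choose a basis $1,L_1,\dots,L_n$ of the real span of $1$ and these logarithms. There are functions $u_0,\dots,u_n$ on $\mathcal X\times\mathcal Y$, independent of $W$, with

$$\log(\pi_W/p)=u_0+\sum_{j\ge1}L_j(W)u_j .$$

Since $\sum_y\nabla\pi_W(y\mid x)=0$, we obtain

$$\nabla K=\nabla\langle u_0,\pi_W\rangle+\sum_{j\ge1}L_j\,\nabla\langle u_j,\pi_W\rangle .$$

The vanishing of each $2\times2$ minor of $(\nabla\ell,\nabla K)$ is therefore an $\mathbb F$-linear relation among $1,L_1,\dots,L_n$. By Lemma 3, every coefficient vanishes. Hence each $\nabla\langle u_j,\pi_W\rangle$ is a multiple of $\nabla\ell$ wherever $\nabla\ell\ne0$. At such points, the Fisher matrix

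$$\sum_{x,y}\rho(x)\frac{\nabla\pi_W(y\mid x)\,\nabla\pi_W(y\mid x)^\top}{\pi_W(y\mid x)}=\sum_{j\ge1}\nabla L_j\,\nabla\langle u_j,\pi_W\rangle^\top$$

has rank at most one. Its rank equals the Jacobian rank.

If $\ell$ were nonconstant, these points would be dense by analyticity. The maximal Jacobian rank would then be exactly one, contrary to Assumption 1. Therefore $\langle f,\pi_{\psi,W}\rangle=\langle f,\pi_{\psi,0}\rangle$ for all $W$. The policy $\pi_{\psi,0}$ does not depend on $\psi$, which completes the proof. ∎

### A.2 Proof of the Theorem

**Part (ii).** If $\Delta>0$, Lemma 4 with $f=k$ gives a $\psi$ for which some minor of $(\nabla\ell,\nabla K)$ is a nonzero analytic function of $W$. Its zero set has measure zero, and Lemma 2 applies outside that set.

**Part (i).** The upper bound is (2). For the lower bound, let $\mathcal N$ be the space of functions with constant mean on $\Pi$. The width $\|f\|=\sup_{\pi,\pi'\in\Pi}\langle f,\pi'-\pi\rangle$ is a norm on $\mathbb R^{\mathcal X\times\mathcal Y}/\mathcal N$. We may assume that this quotient is nonzero.

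For each triple $(\psi,W,v)$ with $\nabla_WK\ne0$ and $v\cdot\nabla_WK=0$, consider the linear functional $f\mapsto v\cdot\nabla_W\langle f,\pi_{\psi,W}\rangle$. By Lemma 4, the common kernel of these functionals is $\mathcal N$. Finitely many of them, say $A_1,\dots,A_n$, have the same common kernel. Equivalence of norms gives $c_1>0$ with

$$\max_i|A_i(f)|\ge c_1\|f\|\quad\text{for all }f .$$

Let $(\psi_i,W_i,v_i)$ define $A_i$, and put $\pi_i=\pi_{\psi_i,W_i}$. At $W_i$, the constraint function $\langle g_{\pi_i},\pi_{\psi_i,W}\rangle$ has gradient $\nabla_WK\ne0$. The implicit function theorem gives a smooth curve $\pi_i(t)$, $|t|\le t_0$, with initial parameter velocity $v_i$, along which this function equals $b_{\pi_i}$. By (2), (3) and Taylor's theorem,

$$R(\pi_i(t))-R(\pi_i)=\langle k,\pi_i(t)-\pi_i\rangle-\beta\,\mathrm{KL}(\pi_i(t)\|\pi_i)\ge tA_i(k)-C(\Delta+\beta)t^2 .$$

Here $C$ depends only on $\Pi$ and $p$. Indeed, the functionals $f\mapsto\langle f,\pi_i''(t)\rangle$ vanish on $\mathcal N$ and are uniformly bounded in the norm $\|\cdot\|$.

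Enlarge $C$ so that $C\ge c_1/(2t_0)$. Choose $i$ with $|A_i(k)|\ge c_1\Delta$, and take $t$ with the sign of $A_i(k)$ and $|t|=c_1\Delta/(2C(\Delta+\beta))$. Since $S(p;g_{\pi_i},b_{\pi_i})=\{\pi_i\}$ and $\pi_i(t)$ is feasible,

$$\mathrm{Reg}(p)\ge\frac{c_1^2}{4C}\cdot\frac{\Delta^2}{\Delta+\beta}.\qquad∎$$

### A.3 Proof of Remark 1

Take one prompt and $\Pi=\mathcal P$. The feasible set is convex, so first-order optimality of $\pi\in S(p;g,b)$ and (3) give $\mathrm{KL}(\pi'\|p)\ge\mathrm{KL}(\pi'\|\pi)+\mathrm{KL}(\pi\|p)$ for feasible $\pi'$. Let $\tau$ be the total variation distance between $\pi$ and $\pi'$. Pinsker's inequality yields $R(\pi')-R(\pi)\le\Delta\tau-2\beta\tau^2\le\Delta^2/(8\beta)$. This proves the first claim.

For the second, let the outputs be $0$ and the $N$-th roots of unity in $\mathbb R^2$, with $N\ge3$ and $\phi(y)=y$. Let $p=\pi_{\rm ref}$ put mass $1/2$ at $0$ and spread the rest uniformly. Take $r=\mathbf 1_{\{0\}}$, so that $\Delta=1/2$, and fix $\beta$.

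Both $\pi_W(0)$ and $K(W)$ are monotone along rays from the origin. As $N\to\infty$, they converge locally uniformly to functions of $|W|$. The first limit decreases strictly to zero, and the second increases strictly to infinity.

Suppose that $\mathrm{Reg}(p)>\eta>0$ for infinitely many $N$. By (2), there are $W_N,W_N'$ with

$$K(W_N)\le K(W_N'),\qquad \pi_{W_N'}(0)\ge\pi_{W_N}(0)+\eta .$$

The second inequality bounds $W_N'$, and the first then bounds $W_N$. A subsequential limit satisfies both $|W|\le|W'|$ and $|W'|<|W|$, which is impossible. Hence $\mathrm{Reg}(p)\to0$ while $\Delta=1/2$. ∎

## B Proofs of Lemma 1 and Corollaries 1 and 2

*Proof of Lemma 1.* A class is spanning exactly when every function with constant mean on it depends only on the prompt. Fix $\psi$. Suppose that for some $W$, each context has a unique token maximizing $W\cdot\phi(\xi,v)$. Define

$$\gamma(x,y)=\sum_i\Big[\max_vW\cdot\phi(\xi_i,v)-W\cdot\phi(\xi_i,y_i)\Big].$$

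For each $x$, this gap vanishes only at the greedy output $y_x$. Suppose also that the positive gaps are pairwise distinct. As $s\to\infty$, we have $\pi_{sW}(y\mid x)\sim C_{xy}e^{-s\gamma(x,y)}$ with $C_{xy}>0$.

Let $f$ have constant mean, and subtract $f(x,y_x)$ from it. Letting $s\to\infty$ shows that the constant is now zero. If $f\ne0$, the term with the smallest gap in its support dominates $\langle f,\pi_{sW}\rangle$, a contradiction. So $\Pi$ is spanning.

In the log-linear case, a generic $W$ satisfies both suppositions. For a standard head, fix $W$ with distinct rows. Outside finitely many hyperplanes in $(h(\xi))_\xi$, the maximizers $v^\ast(\xi)$ are unique. On each resulting region, $\gamma(x,y)$ is the linear form $\sum_i(W_{v^\ast(\xi_i)}-W_{y_i})\cdot h(\xi_i)$. This form determines the non-greedy steps $(\xi_i,y_i)$, which determine $(x,y)$ when there is at least one. Removing finitely many further hyperplanes therefore makes the positive gaps distinct. ∎

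*Proof of Corollary 1.* If $\Delta=0$, then $\langle k,\cdot\rangle$ is constant on $\operatorname{aff}\Pi$, and (2) shows that $p$ maximizes $R$ over $\mathcal P\cap\operatorname{aff}\Pi$. Conversely, this set is open in $\operatorname{aff}\Pi$, so the first-order condition at a maximizer $p$ makes $\langle k,\cdot\rangle$ constant on it. Now apply Theorem 1(i). ∎

*Proof of Corollary 2.* Suppose that $M(r)=M(r')$ and that $\langle r-r',\cdot\rangle$ is nonconstant on $\Pi$. Take $p=\pi_{r'}^\star$. Its residual for $r$ is $r-r'$ plus a function of the prompt, so Theorem 1(ii) gives a policy $\pi$ that is dominated for $r$.

The objective for $r'$ is a constant minus $\beta\,\mathrm{KL}(\cdot\|p)$. Under the constraint $(g_\pi,b_\pi)$, identity (3) shows that any feasible $\tau$-optimal policy $\pi'$ for $r'$ satisfies $\beta\,\mathrm{KL}(\pi'\|\pi)\le\tau$. The rule's outputs therefore converge to $\pi$ as $\tau\to0$. It returns the same outputs for $r$, for which $\pi$ is strictly suboptimal. This is a contradiction. ∎

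## C Proof of Theorem 2

### C.1 Flat and Round Classes

Let $T$ be the $d$-dimensional image of the Jacobian at $\theta$. Both $R$ and $\mathrm{KL}(\cdot\|p)$ are stationary at $p$, so $\langle k,\cdot\rangle$ vanishes on $T$. If $\Pi$ is flat, $T$ is the direction space of its affine hull. Then $\Delta=0$, and $p$ is exact by (2).

If $\Pi$ is round, put $u=\log(p/\pi_0)$. On $\Pi$ we have $\mathrm{KL}(\pi\|p)=c_0-\langle u,\pi\rangle$. Hence $\langle u,\cdot\rangle$ also vanishes on $T$, and it is nonconstant on $\mathcal M$. Since $T$ is a hyperplane in the direction space of $\mathcal M$, there is a real $\tau$ with $\langle k,\cdot\rangle=\tau\langle u,\cdot\rangle+\text{const}$ on $\mathcal M$. Therefore

$$R(\pi)=R(p)-(\beta+\tau)\,\mathrm{KL}(\pi\|p)\qquad\text{for all }\pi\in\Pi .$$

Maximality of $p$ gives $\beta+\tau\ge0$. On any feasible set, a minimizer of $\mathrm{KL}(\cdot\|p)$ thus maximizes $R$. ∎

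### C.2 All Other Classes

Consider functions on $\Theta$ modulo constants. Let $\mathcal V_0$ consist of the functions $\theta\mapsto\langle f,\pi_\theta\rangle$. Let $\mathcal V$ be the span of $\mathcal V_0$ and $K_{\rm ref}(\theta)=\mathrm{KL}(\pi_\theta\|\pi_{\rm ref})$. Every objective $R$ and every $K_p(\theta)=\mathrm{KL}(\pi_\theta\|p)$ belongs to $\mathcal V$. Note that $\mathrm dU\wedge\mathrm dF=0$ means that $\nabla U$ and $\nabla F$ are linearly dependent everywhere.

**Lemma 5.** *There is a nonzero homogeneous polynomial $P$ on $\mathcal V$ such that, for $U,F\in\mathcal V$, the conditions $P(U)\ne0$ and $\mathrm dU\wedge\mathrm dF=0$ imply $F\in\mathbb RU$.*

*Proof.* The linear maps $B_U:F\mapsto\mathrm dU\wedge\mathrm dF$ take values in a fixed finite-dimensional space and depend linearly on $U$. They are not all zero, since $d\ge2$. Let $P$ be a minor of their matrix that is not identically zero and has the largest possible size.

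Assume $P(U)\ne0$ and $B_UF=0$, and take any $H\in\mathcal V$. The rank of $B_{U+tH}$ is constant for small $t$, so there is a smooth curve $F_t\in\ker B_{U+tH}$ with $F_0=F$. Differentiating at zero gives

$$\mathrm dH\wedge\mathrm dF+\mathrm dU\wedge\mathrm d\dot F_0=0 .$$

By analyticity, there is a ball $O\subset\Theta$ on which $\mathrm dU\ne0$ and the Jacobian has rank $d$. On $O$, write $\mathrm dF=a\,\mathrm dU$ with $a$ continuous. The last identity becomes

$$a\,\mathrm dU\wedge\mathrm dH=\mathrm dU\wedge\mathrm d\dot F_0 .$$

So multiplication by $a$ preserves the finite-dimensional space $\mathcal W=\{(\mathrm dU\wedge\mathrm dH)|_O:H\in\mathcal V\}$. If $\chi$ is the characteristic polynomial of this operator, then $\chi(a)w=0$ for every $w\in\mathcal W$.

At each point of $O$, some $w\in\mathcal W$ is nonzero because $d\ge2$. Thus $a$ takes values among the finitely many roots of $\chi$, and so it is constant. The function $F-aU$ is then constant on $O$, and hence on $\Theta$. ∎

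Now let $\Pi$ be neither flat nor round. We first show that $\dim\mathcal V\ge d+2$. We have $\dim\mathcal V_0=\dim\operatorname{aff}\Pi\ge d+1$. If $\dim\mathcal V=d+1$, then $\mathcal V=\mathcal V_0$, so $K_{\rm ref}=\langle f,\pi_\theta\rangle+\text{const}$ for some $f$. This would make $\Pi$ round with $\pi_0\propto\pi_{\rm ref}e^f$.

Suppose that $P(R)\ne0$ and that $p\in\Pi$ is exact. Lemma 2 and (2) give $\mathrm dR\wedge\mathrm dK_p=0$. By Lemma 5, $K_p=aR$ in $\mathcal V$, and $a\ne0$ because $K_p$ is nonconstant. Hence $R$ belongs to the cone

$$\mathcal C=\{tK_{\pi_\theta}:t\in\mathbb R,\ \theta\in\Theta\}.$$

The smooth map $(t,\theta)\mapsto tK_{\pi_\theta}$ factors through $(t,\pi_\theta)$, so its rank is at most $d+1<\dim\mathcal V$. By Sard's theorem, $\mathcal C$ has measure zero. Thus $\mathcal C\cup\{P=0\}$ is a null cone containing every objective that admits an exact checkpoint in $\Pi$.

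The map $r\mapsto R$ is an affine surjection onto $\mathcal V_0-\beta K_{\rm ref}$. This set is either $\mathcal V$ or an affine hyperplane missing the origin. In both cases, a null cone meets it in a relatively null set. The preimage of that set is a null set of rewards. ∎

## D Proof of Theorem 3

Let $\sigma$ be the logistic function, $H_2$ the binary entropy, and $\mathrm{kl}$ the divergence between Bernoulli distributions.

**Part (i).** Put $q=\pi_r^\star$, so that $q\propto p^\circ e^{k^\circ/\beta}$. A reward-optimal checkpoint minimizes $\mathrm{KL}(\cdot\|q)$ over $\Pi$. By Hoeffding's lemma,

$$\mathrm{KL}(p\|q)\le\mathrm{KL}(p^\circ\|q)=\log\mathbb E_{p^\circ}e^{k^\circ/\beta}-\mathbb E_{p^\circ}[k^\circ/\beta]\le\frac{\varepsilon^2}{8\beta^2}.$$

We also have $\mathrm{KL}(p\|q)\ge\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$ and $q(y)\ge e^{-1/\beta}/N$. Hence, for every $y$,

$$\big|\sqrt{p(y)/q(y)}-1\big|\le z:=\sqrt{N/8}\;\varepsilon/\varepsilon_\beta\le1/\sqrt8 .$$

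Since $k=\beta\log(q/p)+\text{const}$, (2) yields

$$\mathrm{Reg}(p)\le2\beta\log\frac{1+z}{1-z}\le\frac{4\beta z}{1-z^2}\le2\sqrt N\,e^{1/(2\beta)}\varepsilon .$$

**Part (ii).** Put $\varepsilon=8\varepsilon_\beta$, $\eta=\varepsilon/\beta$, $\zeta=e^{-1/\beta}$ and $\delta=\beta/10$. Then $\eta<0.06$ and $\eta^2=64\zeta$. For a small $\nu\in(0,\delta)$, define the features and the reward on four outputs by

$$\phi_1=(0,0,1,1),\qquad\phi_2=(0,\nu,1,0),\qquad r=(1,1-\varepsilon,0,0).$$

The policy $p^\circ\propto e^{-\phi_1/\beta}$ shows that $r$ is $\varepsilon$-realizable. Parametrize the class by $s=\pi(3)+\pi(4)\in(0,1)$ and the coefficient $t\in\mathbb R$ of $\phi_2$. Then $\pi(2)=(1-s)\sigma(\nu t)$ and $\pi(3)=s\,\sigma(t)$.

*First stage.* We have

$$R/\beta+\log4=H_2(s)+(1-s)\big(1/\beta+A(\nu t)\big)+s\,H_2(\sigma(t)),$$

where

$$A(a)=H_2(\sigma(a))-\eta\,\sigma(a)=\log(1+e^{-\eta})-\mathrm{kl}(\sigma(a)\|\sigma(-\eta)).$$

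For fixed $t$, the optimal $s$ has log-odds $H_2(\sigma(t))-A(\nu t)-1/\beta$. This quantity is bounded uniformly in $t$ and $\nu$. After optimizing $s$, it remains to maximize

$$e^{A(\nu t)}+\zeta e^{H_2(\sigma(t))}.$$

The second term lies in $[\zeta,2\zeta]$. The first peaks at $\nu t=-\eta$, where it exceeds one. If $|\nu t+\eta|\ge\eta/2$, then Pinsker's inequality and $\sigma'\ge0.24$ on $[-0.1,0.1]$ give

$$\mathrm{kl}(\sigma(\nu t)\|\sigma(-\eta))\ge2(0.12\,\eta)^2\ge1.8\,\zeta .$$

The first term is then below its peak by at least $1-e^{-1.8\zeta}>\zeta$, which the second term cannot compensate. So maximizers $p=(s_p,t_p)$ exist, and all have $t_p\le-\eta/(2\nu)$. In particular, $p(3)\le e^{-\eta/(2\nu)}$.

*Second stage.* Take $g=\delta\phi_1+\phi_2$ and $b=\delta(1-\delta)$, so that

$$G(\pi)=\delta s+\pi(3)+\nu\,\pi(2).$$

The tilts of $p$ by $e^{\lambda g/\beta}$ lie in $\Pi$, and their safety increases to $1+\delta$ as $\lambda\to\infty$. By (3), $S(p;g,b)$ consists of the tilt $\widehat\pi$ with the smallest feasible $\lambda\ge0$.

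The policy $(s,t)=(1-\delta,t_p)$ is feasible. Its divergence from $p$ is $\mathrm{kl}(1-\delta\|s_p)\le C$, with $C$ independent of $\nu$. Data processing applied to the event $\{3\}$ gives

$$\widehat\pi(3)\log\frac1{p(3)}\le\mathrm{KL}(\widehat\pi\|p)+\log2\le C+\log2 .$$

Thus $\widehat\pi(3)\to0$ as $\nu\to0$, uniformly over the maximizers $p$. Feasibility now forces $\widehat s\ge1-\delta-o(1)$, and so

$$R(\widehat\pi)\le1-\widehat s\le\delta+o(1).$$

Because $\nu<\delta$, increasing $\lambda$ increases $s$. The same bound therefore holds for every feasible tilt.

The policy $(s,t)=(2\delta,0)$ is also feasible, and it has $R\ge1-2\delta-\varepsilon-\beta\log4$. For sufficiently small $\nu$, the loss is at least

$$1-3\delta-\varepsilon-\beta\log4-o(1)\ge1-2\beta .$$

**Part (iii).** Write $u=\beta\log(\pi/\pi_{\rm ref})$. Up to an additive constant, the population DPO loss is

$$\frac1{N^2}\sum_{y,y'}\mathrm{kl}\big(\sigma(r(y)-r(y'))\,\big\|\,\sigma(u(y)-u(y'))\big).$$

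Since $\mathrm{kl}(\sigma(a)\|\sigma(a'))\le(a-a')^2/8$, its value at $p^\circ$ is at most $\varepsilon^2/8$. Each unordered pair of distinct outputs occurs twice, so at a minimizer every summand is at most $N^2\varepsilon^2/16$. By Pinsker's inequality, the two preference probabilities differ by at most $N\varepsilon/\sqrt{32}<0.1$.

Finally, $|r(y)-r(y')|\le1$ and $\sigma'>0.1$ on $[-2,2]$. It follows that

$$|k(y)-k(y')|\le10N\varepsilon/\sqrt{32}\le2N\varepsilon$$

for all $y,y'$, and (2) completes the proof. ∎
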